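# Exact equilibrium in finitely many rounds for symmetric water filling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric water filling game, $L$ users with different power budgets share $n$ channels with a common noise profile and a common crosstalk coefficient $g\in(0,1)$. We ask how many synchronous rounds of error-free interference measurements the users need to reach the Nash equilibrium exactly, when each knows only his own budget. Suppose that they know $L$ and $g$, start from flat power allocations, and water-fill against a suitably weighted average of their measurements. Then the user with the $t$-th smallest budget is exactly at equilibrium after $t$ rounds. This is optimal for every $t$ among deterministic protocols that answer flat spectra with flat allocations and are differentiable there. Even if the users know the noise and may signal, every deterministic protocol that is piecewise affine in a user's own budget needs at least $(L-3)/(2(n-1))$ rounds, unless the noise is flat. A second algorithm needs only an upper bound on $L$. It terminates within $2L$ rounds and attains relative accuracy $\varepsilon$ in $O(\log L+\log(1/\varepsilon))$ rounds, uniformly in $g$. The first algorithm also solves, in $L$ rounds, atomic splittable routing games with common terminals and common increasing affine latencies on series-parallel networks.

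**Key-words:** power control, symmetric water filling game, Nash equilibrium, iterative water filling, finite termination, round complexity

## 1 Introduction

A transmitter in a wireless or DSL network can measure the noise and interference on each channel, but usually does not know the power budgets of its competitors. This explains the appeal of the Iterative Water Filling Algorithm (IWFA) of Yu, Ginis and Cioffi [14], in which users take turns to reply optimally to what they measure. Luo and Pang [7] proved that IWFA converges linearly whenever the crosstalk is symmetric. Simultaneous, smoothed, asynchronous and averaged versions, as well as gradient projection algorithms, converge under additional bounds on the crosstalk [4, 11, 12]. All these results are asymptotic. For two users with crosstalk coefficient $g$ who occupy all channels, a sweep of IWFA only multiplies the error by $g^2$.

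Altman, Avrachenkov and Garnaev [1] observed this slowdown for $g$ near one, and avoided it by solving the symmetric game in closed form. Their solution is hierarchical. It finds the strategy of the user with the smallest budget, then that of the next user, and so on. It is, however, a centralized computation which takes all the budgets as input.

Can the users play out this hierarchy themselves, without knowing the other budgets or even their own rank? We show that they can, if rounds are synchronous and measurements are exact. It suffices that in round $t$ everybody water-fills against a running average which gives weight $1/(1+(L-t)g)$ to the latest measurement. The users then arrive at the exact equilibrium one per round, weakest first (Theorem 2). A secant variant works without knowledge of $g$ (Theorem 3).

We also show that the hierarchy is a real obstacle. In a class of smooth protocols containing the usual versions of IWFA started from flat allocations, the $t$-th weakest user needs $t$ rounds (Theorem 4). For a fixed number of channels, a number of rounds linear in $L$ remains necessary for deterministic piecewise affine protocols, even with signalling and arbitrary dependence on the past (Theorem 5). To our knowledge, neither finite termination of a water-filling dynamics nor such lower bounds were known for this game.

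Several of our tools are classical. Replying to an average of past play is Brown's fictitious play [3]. Richardson's iteration solves a linear system exactly when its step sizes are the reciprocals of the eigenvalues [13], and this fact underlies finite-time consensus [6]. Our iteration is not linear, since the sets of occupied channels are unknown and change along the way. The rate estimate in Theorem 3 adapts Radzik's analysis of Newton's method [10]. Theorem 4 uses the polynomial method [8], and the dimension count in Theorem 5 is in the spirit of Abelson [2].

The paper is organized as follows. Sections 2 and 3 introduce coordinates in which the game splits into scalar equations. Sections 4 and 5 present the algorithms, and Sections 6 and 7 the lower bounds. Section 8 treats routing games, and Section 9 gives numerical examples.

## 2 Single decision maker

There are $n\ge2$ channels with weights $\pi_i>0$ which sum to one. Put $\Pi_i=\pi_1+\dots+\pi_i$. A strategy with budget $P$ is a vector $T\ge0$ with $\sum_i\pi_iT_i=P$. A vector is *flat* if it is a multiple of $\mathbf 1=(1,\dots,1)$. For $Z\in\mathbb R^n$, the water-filling strategy is
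$$W_P(Z)=\big([\lambda-Z_i]_+\big)_{i=1}^n,$$
where $\lambda$ is fixed by the budget. For $Z>0$ it is the unique maximizer of $\sum_i\pi_i\ln(1+T_i/Z_i)$.

Define the linear transform
$$\hat Z_i=\sum_{l=1}^{i}\pi_l(Z_i-Z_l).$$
We have $\hat Z_1=0$ and $\hat Z_{i+1}-\hat Z_i=\Pi_i(Z_{i+1}-Z_i)$. Thus the transform vanishes on flat vectors, and $Z$ is nondecreasing in $i$ if and only if $\hat Z$ is.

We call $D=-\hat T$ the *excess* of the strategy $T$. Since $D_n=P-T_n$, the strategy is recovered by
$$T_i=\sum_{l=i}^{n}\frac{D_{l+1}-D_l}{\Pi_l},\qquad D_{n+1}=P.\tag{1}$$
Conversely, (1) turns every sequence $0=D_1\le\dots\le D_n\le P$ into a strategy with excess $D$. In these coordinates water filling is a truncation.

**Lemma 1.** *If $Z$ is nondecreasing, then $W_P(Z)$ has excess $D_i=\min(P,\hat Z_i)$.*

*Proof.* Let $T=W_P(Z)$. If $Z_i\le\lambda$, then $T_l-T_i=Z_i-Z_l$ for $l\le i$, so $\hat Z_i=D_i\le P$. If $Z_i>\lambda$, then $T_l=0$ for $l\ge i$. So $D_i=P$, and $\hat Z_i\ge\sum_{l\le i}\pi_l[\lambda-Z_l]_+=P$. ∎

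## 3 Symmetric water filling game

User $j\in[1,L]$ has budget $P_j>0$ and chooses a strategy $T^j$. His payoff is
$$v^j=\sum_{i=1}^n\pi_i\ln\Big(1+\frac{T^j_i}{I^j_i}\Big),\qquad I^j=N+g\sum_{k\ne j}T^k,$$
where $N>0$ is the noise vector and $g\in(0,1)$. His best reply is $W_{P_j}(I^j)$. The game has a unique Nash equilibrium $(T^{1*},\dots,T^{L*})$ [1, Theorem 5].

For the analysis we number channels and users so that
$$N_1\le\dots\le N_n,\qquad P_1\ge\dots\ge P_L.$$
The users need not know this numbering. Put $\varphi_i=\hat N_i$; these are the thresholds of the single user solution in [1]. Put also $P_{L+1}=0$ and, for $x\ge0$,
$$F(x)=x+g\sum_{k=2}^{L}\min(P_k,x),\qquad c_m=1+(m-1)g.$$
The function $F$ is concave and increasing. Its slope is $c_m$ on $J_m=[P_{m+1},P_m]$ for $m\ge2$, and $c_1=1$ on $J_1=[P_2,\infty)$.

The auxiliary function
$$E_j(x)=x+g\min(P_j,x)-g\min(P_1,x)$$
is nondecreasing and equals $x$ on $[0,P_j]$. If the excesses on channel $i$ are $D^k_i=\min(P_k,x)$ for all users $k$, then
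$$\hat I^j_i=\varphi_i-g\sum_{k\ne j}\min(P_k,x)=\varphi_i-F(x)+E_j(x).\tag{2}$$
This gives a compact form of the solution found in [1].

**Theorem 1.** *The equilibrium strategies have excesses $D^{j*}_i=\min(P_j,\theta_i)$, where $F(\theta_i)=\varphi_i$.*

*Proof.* The sequence $\theta_i$ is nondecreasing and starts at zero, so (1) defines strategies. By (2), $\hat I^j_i=E_j(\theta_i)$, which is nondecreasing in $i$. By Lemma 1, the best reply of user $j$ has excess $\min(P_j,E_j(\theta_i))=\min(P_j,\theta_i)$. ∎

We now let the game be played in rounds $t=0,1,\dots$. In round $t$, user $j$ plays a strategy $T^j(t)$ and then measures $I^j(t)$ without error. He knows his own budget and the weights $\pi_i$. Thus $T^j(t)$, the strategy *after $t$ rounds*, is based on $t$ measurements.

## 4 A water-filling algorithm with finite termination

In this section the users also know $L$ and $g$.

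**Algorithm 1.** User $j$ starts with $Z^j(0)=0$ and plays $T^j(t)=W_{P_j}(Z^j(t))$, where
$$Z^j(t)=(1-\eta_t)Z^j(t-1)+\eta_tI^j(t-1),\qquad \eta_t=\frac1{1+(L-t)g},\qquad t\in[1,L].$$

The initial strategies are flat, and the last step is an ordinary best reply. We first study a scalar recursion. For $\varphi\ge0$ let
$$x_0(\varphi)=0,\qquad r_t(\varphi)=\varphi-F(x_t(\varphi)),\qquad x_t(\varphi)=x_{t-1}(\varphi)+\eta_tr_{t-1}(\varphi).$$

**Lemma 2.** *For $t\in[0,L]$, the functions $x_t$ and $r_t$ are nonnegative and nondecreasing in $\varphi$, and vanish at zero. Moreover, $r_t(\varphi)=0$ for $\varphi\le F(P_{L-t+1})$, and $r_L\equiv0$.*

*Proof.* The case $t=0$ is clear. Assume the claim for $t-1$, and put $m=L-t+1$, so that $\eta_t=1/c_m$. The claims about $x_t$ follow from the recursion. For $\varphi\le F(P_{m+1})$ we have $r_{t-1}=0$, and hence $r_t=0$.

Let $\varphi\ge F(P_{m+1})$. Then $x_{t-1}(\varphi)\ge x_{t-1}(F(P_{m+1}))=P_{m+1}$, and
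$$r_t=\int_0^{r_{t-1}/c_m}\big(c_m-F'(x_{t-1}+u)\big)\,du.\tag{3}$$
The integrand is nonnegative, because $F'\le c_m$ to the right of $P_{m+1}$. By concavity it is nondecreasing in $x_{t-1}$. The upper limit is nondecreasing in $\varphi$. So $r_t$ is nonnegative and nondecreasing.

If in addition $\varphi\le F(P_m)$, then $r_t\ge0$ gives $x_t\le P_m$. Hence $[x_{t-1},x_t]\subset J_m$, and the integrand in (3) vanishes. For $m=1$ it vanishes for every $\varphi\ge F(P_2)$. ∎

**Theorem 2.** *Under Algorithm 1, $T^m(t)=T^{m*}$ for all $t\in[L-m+1,L]$. Thus the user with the $t$-th smallest budget is at equilibrium from round $t$ on, and all users are at equilibrium after $L$ rounds.*

*Proof.* We show by induction on $t$ that every $Z^j(t)$ is nondecreasing in $i$ and that
$$D^j_i(t)=\min\big(P_j,\hat Z^j_i(t)\big)=\min\big(P_j,x_t(\varphi_i)\big).\tag{4}$$
The first equality follows from monotonicity and Lemma 1. The case $t=0$ is clear. Assume the claim for $t-1$. By (2),
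$$\hat I^j_i(t-1)=r_{t-1}(\varphi_i)+E_j(x_{t-1}(\varphi_i)).$$
By Lemma 2 this is nondecreasing in $i$. Since $0<\eta_t\le1$, the vector $Z^j(t)$ is nondecreasing too.

Fix $i$ and omit the argument $\varphi_i$. If $x_{t-1}<P_j$, then $\hat Z^j_i(t-1)=x_{t-1}=E_j(x_{t-1})$, so
$$\hat Z^j_i(t)=x_{t-1}+\eta_tr_{t-1}=x_t.$$
If $x_{t-1}\ge P_j$, then $\hat Z^j_i(t-1)$ and $\hat I^j_i(t-1)$ are both at least $P_j$. Hence so is $\hat Z^j_i(t)$, and so is $x_t$. This proves (4).

Now let $t\ge L-m+1$. If $\varphi_i\le F(P_m)$, Lemma 2 gives $x_t(\varphi_i)=\theta_i$. Otherwise $x_t(\varphi_i)$ and $\theta_i$ are both at least $P_m$. In both cases (4) and Theorem 1 give $D^m_i(t)=D^{m*}_i$. ∎

If only a bound $L'\ge L$ is known, the users may run the algorithm with $L'$ in place of $L$. This amounts to adding users with zero budgets, and it ends after $L'$ rounds.

The proofs also work for $g=1$, where the game has a continuum of equilibria [1]. The algorithm then reaches the limit of the equilibria as $g\uparrow1$. Its weights $1/L,\dots,1/2,1$ are those of fictitious play in reverse order.

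## 5 A water-filling algorithm for unknown crosstalk

Suppose now that the users know neither $g$ nor $L$, but only a common number $K\ge c_L$. Any upper bound on $L$ will do.

**Algorithm 2.** In round $0$ everybody plays the flat strategy. Since $I^j(0)-N$ is flat, each user can order the channels and compute the numbers $\varphi_i$. In round $1$, user $j$ plays the strategy with excess $D^j_i(1)=\min(P_j,\varphi_i/K)$.

Put $\rho^j_i(t)=\hat I^j_i(t)-D^j_i(t)$. For $t\ge1$, user $j$ leaves $D^j_i$ unchanged if $D^j_i(t)=P_j$ or $\rho^j_i(t)=0$. Otherwise he sets
$$D^j_i(t+1)=\min\Big(P_j,\;D^j_i(t)+\rho^j_i(t)\,\frac{D^j_i(t)-D^j_i(t-1)}{\rho^j_i(t-1)-\rho^j_i(t)}\Big).$$
He obtains his strategy from (1).

**Theorem 3.** *Algorithm 2 is well defined, produces feasible strategies, and is exactly at equilibrium after at most $2L$ rounds. For all $j$ and $t\ge1$,*
$$\sum_{i=1}^n\pi_i\big|T^j_i(t+1)-T^{j*}_i\big|\le2(N_n-N_1)\Big(\frac{\ln c_L}{t}\Big)^t.$$

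*Proof.* Fix $\varphi\ge0$ and let $F(\theta)=\varphi$. Put $y_0=0$ and $y_1=\varphi/K\le\theta$. If $y_t=\theta$, put $y_{t+1}=y_t$. Otherwise let $\ell_t$ be the affine function which agrees with $F$ at $y_{t-1}$ and $y_t$, and define $y_{t+1}$ by $\ell_t(y_{t+1})=\varphi$. By concavity, $\ell_t\ge F$ to the right of $y_t$. So the sequence increases strictly until it equals $\theta$, and never exceeds $\theta$.

*Feasibility.* We claim that $y_t$ is nondecreasing in $\varphi$. Let primes refer to some $\varphi'>\varphi$, and assume $y_{t-1}\le y'_{t-1}$ and $y_t\le y'_t$. If $y_t=\theta$ or $y'_t=\theta'$, then clearly $y_{t+1}\le y'_{t+1}$. Otherwise concavity shows that the slope of $\ell_t$ is at least that of $\ell'_t$, and that $\ell_t(y'_t)\ge F(y'_t)=\ell'_t(y'_t)$. Hence $\ell_t(y'_{t+1})\ge\varphi'>\varphi$, which gives $y_{t+1}\le y'_{t+1}$.

Next, $D^j_i(t)=\min(P_j,y_t(\varphi_i))$ by induction on $t$. Indeed, if $y_t\ge P_j$, the next value on both sides is $P_j$. If $y_t<P_j$, then (2) gives $\rho^j_i(u)=\varphi_i-F(y_u)$ for $u\le t$, so the user performs the secant step just described. These excesses are nondecreasing in $i$, so (1) gives feasible strategies.

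*Termination.* Put $R_t=\varphi-F(y_t)$, and let $\gamma_t$ be the slope of $F$ between $y_{t-1}$ and $y_t$. As long as $R_u>0$, where $u\ge1$, we have
$$R_{u+1}=R_u\Big(1-\frac{\gamma_{u+1}}{\gamma_u}\Big),\qquad c_L\ge\gamma_u\ge\gamma_{u+1}\ge1.\tag{5}$$
Suppose $R_{2L}>0$. Then three consecutive points among $y_0<\dots<y_{2L}$ lie in one of the $L$ intervals $J_m$. So $\gamma_{u+1}=\gamma_u$ and $R_{u+1}=0$ for some $u<2L$, a contradiction.

*Rate.* Put $\beta=(\ln c_L/t)^t$. If $R_t>0$, then (5) and the inequality of arithmetic and geometric means give
$$R_{t+1}\le\varphi\prod_{u=1}^t\ln\frac{\gamma_u}{\gamma_{u+1}}\le\beta\varphi.$$
If $R_t=0$, the bound $R_{t+1}\le\beta\varphi$ is trivial. Since $F'\ge1$, the differences $\Delta_i=D^{j*}_i-D^j_i(t+1)$ lie in $[0,\beta\varphi_i]$. By (1),
$$T^j_i(t+1)-T^{j*}_i=\frac{\Delta_i}{\Pi_i}-\sum_{l=i+1}^n\Delta_l\Big(\frac1{\Pi_{l-1}}-\frac1{\Pi_l}\Big)\le\frac{\beta\varphi_i}{\Pi_i}\le\beta(N_n-N_1).$$
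These differences have $\pi$-weighted mean zero, and the estimate follows. ∎

Since $c_L\le L$, the error is at most $\varepsilon(N_n-N_1)$ after $O(\log L+\log(1/\varepsilon))$ rounds, whatever the values of $g$, $n$ and $K$.

## 6 Optimality of the hierarchy

A deterministic *protocol* is a family of rules
$$T^j(t)=\Psi^j_t\big(P_j;I^j(0),\dots,I^j(t-1)\big).$$
The rules may differ between users and rounds, and may depend on $L$, $g$ and $\pi$. They must work for all noise vectors and for budgets in any order.

We call a protocol *regular* if, for every $j$, $t$ and $P_j$, the rule has two properties:

(i) it returns the flat strategy whenever all past measurements are flat, in particular for $t=0$;

(ii) it is differentiable in the measurements at such points.

The map $W_P$ is affine near flat vectors. So Algorithm 1 is regular, and so are the sequential, simultaneous, smoothed and averaged versions of IWFA started from flat strategies. The next theorem shows that Algorithm 1 is optimal in this class for all ranks at once.

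**Theorem 4.** *Fix a regular protocol, a user $j$, and integers $0\le t<s\le L$. There are a noise vector and distinct budgets such that user $j$ has the $s$-th smallest budget and $T^j(t)\ne T^{j*}$.*

*Proof.* Renumber the users so that $j=m=L-s+1$. Fix numbers $Q_1>\dots>Q_L>0$ and $\nu>\sum_kQ_k$. Fix also a nonzero nondecreasing vector $\xi$ with $\sum_i\pi_i\xi_i=0$.

Let $\chi\in\{0,1\}^L$ satisfy $\chi_1=\dots=\chi_m=1$, so that $s-1$ of its entries are free. For small $\varepsilon>0$ consider the game with
$$P_k=\begin{cases}Q_k,&\chi_k=1,\\ \varepsilon^2Q_k,&\chi_k=0,\end{cases}\qquad N=\Big(\nu-g\sum_k\chi_kQ_k\Big)\mathbf 1+\varepsilon\xi.$$
User $m$ has the $s$-th smallest budget. The strategies of users with $\chi_k=0$ are $O(\varepsilon^2)$.

We claim that for users with $\chi_k=1$,
$$T^k(u)=Q_k\mathbf 1+\varepsilon\,a^k_u(\chi)+o(\varepsilon),\tag{6}$$
where $a^k_0=0$ and, for $u\ge1$, $a^k_u$ is a vector of polynomials in $\chi$ of degree at most $u-1$. Indeed, (6) for round $u$ gives
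$$I^k(u)=(\nu-gQ_k)\mathbf 1+\varepsilon\Big(\xi+g\sum_{l\ne k}\chi_la^l_u(\chi)\Big)+o(\varepsilon).$$
The flat term does not depend on $\chi$. So by regularity, (6) holds for round $u+1$ with
$$a^k_{u+1}=\sum_{w=0}^{u}M^k_{u,w}\Big(\xi+g\sum_{l\ne k}\chi_la^l_w\Big),$$
where the Jacobian matrices $M^k_{u,w}$ do not depend on $\chi$. This proves the claim.

Put $|\chi|=\sum_k\chi_k$. On $[0,Q_L]$ we have $F(x)=c_{|\chi|}x+O(\varepsilon^2)$. Also $\varphi_i=\varepsilon\hat\xi_i$. By Theorem 1,
$$T^{m*}=Q_m\mathbf 1-\varepsilon\,\xi/c_{|\chi|}+O(\varepsilon^2).$$
If $T^m(t)=T^{m*}$ in all these games, then $a^m_t(\chi)=-\xi/c_{|\chi|}$ for every $\chi$.

Multiply this identity by $(-1)^{|\chi|-m}$ and sum over the $s-1$ free entries. The left side gives zero, because $a^m_t$ is zero or has degree less than $s-1$. The right side gives $-\xi$ times
$$\sum_{k=0}^{s-1}\binom{s-1}{k}\frac{(-1)^k}{c_m+kg}=\int_0^1y^{c_m-1}(1-y^g)^{s-1}\,dy>0.$$
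This is a contradiction. ∎

## 7 A lower bound for protocols with signalling

Theorem 4 does not cover adaptive step sizes, or users who encode messages in their spectra. We now allow both, and we let the users know $N$ as well as $L$ and $g$.

A user can then convert his measurements into the totals $S(t)=\sum_kT^k(t)$, and conversely. So every deterministic protocol can be written as
$$T^j(t)=\Phi^j_t\big(P_j;S(0),\dots,S(t-1)\big).$$
We call it *piecewise affine* if, for any fixed totals, $\Phi^j_t$ is affine in $P_j$ on each open interval determined by finitely many break points. Jumps are allowed, and the dependence on the totals is arbitrary. Algorithm 1 is of this type. So is any protocol in which users water-fill against arbitrary functions of the past totals.

**Theorem 5.** *Let $N_1<N_n$. If a piecewise affine protocol is at equilibrium after $R$ rounds for all budgets, then*
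$$R\ge\frac{L-3}{2(n-1)}.$$
*If the protocol always gives equal power to channels with equal noise, $n$ can be replaced by the number of distinct noise levels.*

The bound is tight up to a factor of about two. In each round, let $n-1$ designated users put all their power on one of the first $n-1$ channels each, while the others use channel $n$. After $\lceil L/(n-1)\rceil$ rounds all budgets are public, and Theorem 1 applies.

For the proof we construct an adversary. Put $\varphi=\varphi_n>0$ and fix $P_1>\varphi$. Let the other budgets $p=(p_2,\dots,p_L)$ range over the cube $(0,P_1)^{L-1}$, in any order. Define the continuous function $\theta(p)$ by
$$\theta+g\sum_{k=2}^L\min(p_k,\theta)=\varphi.\tag{7}$$
By Theorem 1, $D^{1*}_n=\theta(p)$. So user 1 has to learn $\theta(p)$.

A *region* is a nonempty convex subset of the cube which is open in its affine hull. The *sign* of an index $k$ at $p$ is the sign of $p_k-\theta(p)$. The *cells* of a region are the classes of its points with the same sign vector.

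For a sign vector $\sigma$, put
$$\theta_\sigma(p)=\frac{\varphi-g\sum_{\sigma_k<0}p_k}{1+g\,\#\{k:\sigma_k\ge0\}}.$$
Let $H_\sigma$ be the polyhedron on which $p_k-\theta_\sigma(p)$ is $\le0$, $=0$ or $\ge0$, according to $\sigma_k$. By (7), $\theta=\theta_\sigma$ on $H_\sigma$. The points with sign vector $\sigma$ are those points of $H_\sigma$ at which all the inequalities are strict. Hence cells are regions, and $\theta$ is affine on the closure of each cell.

**Lemma 3.** *Let $C$ be a cell of a region $X$, let $z\in C$, and let $\psi$ be $\theta$ or a coordinate $p_k$. Suppose that $\psi$ is constant on $C$, but not on any neighbourhood of $z$ in $X$. Then there is a cell $C'$, with $C\subset\overline{C'}$ and $\dim C'=\dim C+1$, on which $\psi$ is not constant.*

*Proof.* There are finitely many cells. So some cell has $z$ in its closure and contains a point where $\psi\ne\psi(z)$. Let $\sigma$ be its sign vector, and put $H=H_\sigma\cap\operatorname{aff}X$. Then $\psi$ is affine and nonconstant on $H$.

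The relative interior of a face of $H$ meets $X$, if at all, in a cell. Let $G$ be the face which gives $C$. The cone of feasible directions of $H$ at $z$ is generated by the directions into the faces of dimension $\dim G+1$ containing $G$. So $\psi$ is nonconstant on one of these faces, and this face gives $C'$. ∎

We will use the following observation about such a pair $C,C'$. Suppose that an affine function is constant on $C$ but not on $C'$. Then two points of $C'$ at which it has the same value differ by a vector parallel to $C$.

Call a cell $C$ *balanced* if there are disjoint sets $A,B$ of indices with nonzero signs on $C$ such that both maps
$$p\mapsto(\theta(p),p_A),\qquad p\mapsto(\theta(p),p_B)$$
are injective on $C$. Here $p_A=(p_k)_{k\in A}$. Every cell consisting of one point is balanced.

**Lemma 4.** *Let $C$ have the largest dimension among the balanced cells of a region $X$.*

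*(i) If $\theta$ is constant on $C$, then $\dim C=\dim X$.*

*(ii) Every coordinate which is constant on $C$ is constant on $X$.*

*Proof.* Fix $z\in C$, and sets $A,B$ as in the definition. Note that nonzero signs on $C$ remain nonzero on any cell whose closure contains $C$.

(i) Suppose that $\theta$ is not constant near $z$ in $X$, and take $C'$ from Lemma 3. Two points of $C'$ with the same $\theta$ differ by a vector parallel to $C$. So $C'$ is balanced with the same $A$ and $B$, contrary to maximality.

Thus $\theta$ is constant on a convex neighbourhood of $z$ in $X$. By (7), the concave functions $\min(p_k,\theta(z))$ have a constant sum there, so each of them is affine there. For an index with $z_k=\theta(z)$, this is possible only if $p_k$ is constant on $X$. Hence all signs are constant near $z$, and $C$ contains a neighbourhood of $z$ in $X$.

(ii) Suppose that $p_h$ is constant on $C$ but not on $X$. Then $\dim C<\dim X$, so by (i), $\theta$ is not constant on $C$. Therefore $h$ has nonzero sign on $C$.

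Take $C'$ from Lemma 3 with $\psi=p_h$. Some index $k$ has sign zero on $C$ and nonzero sign on $C'$. The sets
$$A'=A\cup\{h\},\qquad B'=(B\setminus\{h\})\cup\{k\}$$
are disjoint, and their indices have nonzero signs on $C'$.

Two points of $C'$ with the same $(\theta,p_{A'})$ have the same $p_h$. So their difference is parallel to $C$, and it vanishes by the injectivity of $(\theta,p_A)$ on $C$.

Two points with the same $(\theta,p_{B'})$ have the same $p_k-\theta$, so their difference is again parallel to $C$. Its $h$-coordinate is therefore zero, and it vanishes by the injectivity of $(\theta,p_B)$ on $C$. Thus $C'$ is balanced, contrary to maximality. ∎

*Proof of Theorem 5.* We construct regions $X_0\supset X_1\supset\cdots$ such that $X_t$ has a balanced cell and $S(0),\dots,S(t-1)$ are constant on $X_t$.

Let $X_0$ be the cube. The point at which all $p_k$ equal $\varphi/c_L$ is the only point with all signs zero, so it is a balanced cell.

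Given $X_t$, let $C$ be a balanced cell of largest dimension. The past totals are fixed, and hence so are the break points of the rules $\Phi^k_t$. By Lemma 4(ii), we can choose $z\in C$ such that $z_k$ is not a break point of $\Phi^k_t$ for any coordinate which varies on $X_t$. Then $S(t)$ is an affine function of $p$ on a convex open neighbourhood of $z$ in $X_t$.

Let $X_{t+1}$ be the part of this neighbourhood on which $S(t)$ has the same value as at $z$. It is a region, and $C\cap X_{t+1}$ is a balanced cell of it.

The first step lowers the dimension by at most $n$. Each later step lowers it by at most $n-1$, since $\sum_i\pi_iS_i(t)=\sum_kP_k$ is already constant on $X_1$. Hence
$$\dim X_R\ge L-2-(n-1)R.$$

The strategy $T^1(R)$ is constant on $X_R$. If it is the equilibrium strategy, then $\theta$ is constant on $X_R$. Take a balanced cell $C$ of $X_R$ of largest dimension. By Lemma 4(i) and the definition of a balanced cell,
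$$\dim X_R=\dim C\le\min(|A|,|B|)\le\frac{L-1}2.$$
The two inequalities give the bound. Under the additional assumption, $S(t)$ has only one independent entry per noise level, and the same count applies. ∎

## 8 Routing on series-parallel networks

Consider the atomic splittable routing game [9] on a directed two-terminal series-parallel network. User $j$ sends a flow $f^j$ of value $P_j$ from the common source to the common sink, and minimizes
$$\sum_ef^j_e\Big(N_e+\kappa_e\sum_kf^k_e\Big),\qquad\kappa_e>0.$$
Huang [5] established the nested structure of equilibria on such networks and gave a centralized combinatorial algorithm.

Represent a flow $f$ by the vector $T_e=2\kappa_ef_e$. Let $W_P(Z)$ represent the flow of value $P$ which minimizes $\sum_ef_e(Z_e+\kappa_ef_e)$. It is characterized by using only shortest paths for the edge lengths $Z+T$. The best reply of user $j$ is $W_{P_j}(I^j)$, where $I^j=N+\frac12\sum_{k\ne j}T^k$ is the vector of latencies without his own traffic. So Algorithm 1 makes sense, with $g=1/2$.

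**Theorem 6.** *In this routing game, Algorithm 1 with $\eta_t=2/(L-t+2)$ is exactly at a Nash equilibrium after $L$ rounds.*

*Proof.* Put $w(\tau)=W_\tau(N)$. For the lengths $N+w(\tau)$, let $\lambda(\tau)$ be the length of a shortest path, and let $\lambda(\tau)+\delta_q(\tau)$ be the length of the path $q$. These functions are continuous with finitely many affine pieces, and they have three further properties:

- $w$ is nondecreasing on each edge;
- $\lambda$ is strictly increasing and unbounded;
- each $\delta_q$ is nonincreasing and eventually zero.

This is clear for one edge, and it is preserved by series composition. In a parallel composition, component $b$ receives the demand $\tau_b(\tau)=\lambda_b^{-1}(\max(\lambda(\tau),\lambda_b(0)))$, which is nondecreasing and unbounded. For a path in this component,
$$\delta_q(\tau)=\delta^b_q(\tau_b(\tau))+[\lambda_b(0)-\lambda(\tau)]_+.$$
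So the properties are preserved here too.

Write $Z\simeq Z'$ if $Z-Z'$ gives all paths the same length; in that case $W_P(Z)=W_P(Z')$. Choose $\bar\tau$ beyond all break points, and put $\bar w=w'(\bar\tau)$. This is a unit flow, and $\bar w\simeq0$.

For a continuous piecewise affine function $\zeta$ on $[0,\bar\tau]$ with $\zeta(0)=0$, put
$$\langle\zeta\rangle=-\int_0^{\bar\tau}\zeta'(\tau)w'(\tau)\,d\tau.$$
Then $\langle\mathrm{id}\rangle=-w(\bar\tau)\simeq N$. We claim that for nondecreasing $\zeta$,
$$W_P(\langle\zeta\rangle)=-\langle D\rangle+(P-D(\bar\tau))\,\bar w,\qquad D=\min(P,\zeta).\tag{8}$$
The right side, $T$, is a flow of value $P$, since each $w'(\tau)$ is a unit flow.

Let $\tau_0\le\bar\tau$ be the largest point with $\zeta(\tau_0)\le P$. Up to a common constant, the length of $q$ under $\langle\zeta\rangle+T$ is
$$-\int_{\tau_0}^{\bar\tau}\zeta'\delta_q'\,d\tau\ge0.$$
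If $\tau_0=\bar\tau$, this is zero for all paths. Otherwise $T$ uses only edges used by $w(\tau_0)$. A path made of such edges has $\delta_q=0$ on $[\tau_0,\bar\tau]$, so it is shortest. This proves (8).

Formula (8) takes the place of Lemma 1 and of (1). Replace the index $i$ and the number $\varphi_i$ by $\tau\in[0,\bar\tau]$. Replace $\hat Z$ by a function $\zeta$ with $Z\simeq\langle\zeta\rangle$, and the excess of $T$ by the function $D$ in (8), for which $T\simeq-\langle D\rangle$. Then (2) holds pointwise in $\tau$. The proofs of Theorems 1 and 2 use only (2), Lemma 1, Lemma 2 and linearity, so they apply unchanged. ∎

## 9 Numerical examples

We take the three user example of [1], with $n=5$, $\pi_i=1/5$, $N_i=1.7^{i-1}$, $g=0.9$ and budgets $5$, $1$, $0.5$. The weights of Algorithm 1 are $1/2.8$, $1/1.9$ and $1$. Equilibrium strategies are shown in bold.

| Round | User 3 | User 2 | User 1 |
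|---|---|---|---|
| 0 | flat | flat | flat |
| 1 | **(1.142, 0.892, 0.467, 0, 0)** | (1.831, 1.581, 1.156, 0.433, 0) | (5.990, 5.740, 5.315, 4.592, 3.364) |
| 2 | unchanged | **(1.861, 1.611, 1.186, 0.342, 0)** | (6.230, 5.980, 5.555, 4.711, 2.524) |
| 3 | unchanged | unchanged | **(6.419, 6.169, 5.744, 4.900, 1.769)** |

The bold entries agree with the equilibrium computed centrally in [1].

For large populations, approximation is much cheaper than exactness. Let $L=1000$. By Theorem 3, the error of Algorithm 2 after 26 rounds is below $10^{-13}(N_n-N_1)$ for every $g$. On two channels with different noise levels, Theorem 5 shows that no piecewise affine protocol guarantees the exact equilibrium in fewer than 499 rounds.

## 10 Conclusion

The hierarchy behind the closed form of the symmetric water filling game is also an order of play. With suitable averaging weights, iterative water filling settles one user per round, from the weakest to the strongest, and no regular protocol is faster in the worst case. For a fixed number of channels, deterministic piecewise affine signalling can gain only a constant factor. The slowdown as $g$ approaches one can therefore be removed without centralizing the computation.

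Our results assume synchronous rounds and exact measurements, and we have not analysed sensitivity to measurement errors. The factor of two in Theorem 5, and the round complexity of randomized protocols, remain open.

## References

[1] E. Altman, K. Avrachenkov and A. Garnaev, "Closed form solutions for symmetric water filling games", INRIA Research Report 6254, arXiv:0707.3936, 2007.

[2] H. Abelson, "Lower bounds on information transfer in distributed computations", *Journal of the ACM*, v.27, 1980.

[3] G. W. Brown, "Iterative solution of games by fictitious play", in *Activity Analysis of Production and Allocation*, Wiley, 1951.

[4] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: robustness and convergence", arXiv:1102.1960, 2011.

[5] C.-C. Huang, "Collusion in atomic splittable routing games", *Theory of Computing Systems*, v.52, 2013.

[6] A. Y. Kibangou, "Graph Laplacian based matrix design for finite-time distributed average consensus", in *Proc. American Control Conference*, 2012.

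[7] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines", *EURASIP Journal on Applied Signal Processing*, article 024012, 2006.

[8] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[9] A. Orda, R. Rom and N. Shimkin, "Competitive routing in multiuser communication networks", *IEEE/ACM Trans. Networking*, v.1, 1993.

[10] T. Radzik, "Newton's method for fractional combinatorial optimization", in *Proc. IEEE FOCS*, 1992.

[11] G. Scutari, D. P. Palomar and S. Barbarossa, "Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part II: Algorithms", arXiv:0707.0871, 2007.

[12] G. Scutari, D. P. Palomar and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels", arXiv:0801.2480, 2008.

[13] D. Young, "On Richardson's method for solving linear systems with positive definite matrices", *Journal of Mathematics and Physics*, v.32, 1953.

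[14] W. Yu, G. Ginis and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines", *IEEE JSAC*, v.20, pp.1105–1115, 2002.
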